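# Optimal Flow Control in Acyclic Networks with a Forbidden Precedence Pattern: A Complexity Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reveliotis and Bountourelis studied the problem of meeting precedence-constrained fluid requirements in a partially controllable acyclic network with the least amount of fluid, and they proved it NP-hard. For every fixed finite partial order $Q$, this paper classifies the complexity of the instances whose precedence order contains no induced copy of $Q$. Assuming P ≠ NP, four cases occur: the problem is solvable in polynomial time; it is NP-hard but has a fully polynomial approximation scheme; it has a polynomial approximation scheme but no fully polynomial one; or it has no polynomial approximation scheme. The orders $Q$ in each case are listed explicitly. The only maximal polynomial cases are the interval orders and the orders of width at most two, and the latter are solved by minimizing a submodular function over the possible completion sequences. The algorithms also apply to preemptive makespan scheduling on unrelated machines.

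## 1 Introduction

Precedence constraints often mark the boundary between easy and hard resource allocation problems. When work is divisible and the activities are independent, an optimal allocation can usually be found by linear programming. When some activities must wait for others, one must also decide which of them will overlap in time, and the difficulty of this decision depends on the shape of the precedence order. The survey [2] collects many results of this kind.

Two restrictions on that shape are particularly relevant here. The first is to *interval orders*, which are tractable on identical parallel machines, both for unit tasks [3] and under preemption [4]. Related formulations through linear programs over antichains are studied in [5]. The second is to orders of small *width*, the largest number of mutually unrelated activities. The job shop with two jobs is solved as a shortest path problem in the plane [6, 7], although its non-preemptive extension to unrelated machines is NP-hard [8]. The preemptive two-machine job shop with three jobs is NP-hard, but solvable in pseudo-polynomial time [9]. For malleable tasks of bounded width, a fully polynomial approximation scheme is given in [10].

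The problem considered in this work was introduced by Reveliotis and Bountourelis [1]. Fluid enters an acyclic network, and its routing can be chosen at some nodes but is fixed at the others. Every node must be traversed by a prescribed amount of fluid, which counts only after the nodes downstream of it have been served. Thus the network determines both the attainable service rates and the precedence order. In [1] the problem is shown to be NP-hard, and it is solved by a mixed integer program over a graph of "control modes". The authors observe that a stricter precedence order yields fewer modes. This raises the question of which restrictions on the order make the problem tractable, when the network is otherwise arbitrary.

We answer this question for every restriction that forbids a single induced suborder. The answer is Theorem 1, and it has three main components. First, the problem is solvable in polynomial time for width two, although there can be exponentially many completion sequences. Second, approximation schemes exist for two infinite families of classes, and these include orders of unbounded width and height. Third, matching hardness results show that, unless P = NP, no other forbidden suborder admits algorithms of these kinds. In particular, the problem is strongly NP-hard at width three, even when the number of modes grows only linearly. The algorithms carry over to preemptive scheduling on unrelated machines.

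The case of interval orders follows the known antichain approach, and it is included because the other results need it. We also borrow the planar representation of two chains [6, 7], the ordering of maximal antichains [11], and the shifting technique of Baker [12]. The form of the classification is modeled on that of [13] for graph coloring. We are not aware of earlier versions of Theorems 1–3.

## 2 Problem definition and reformulation

**Problem definition** An instance consists of an acyclic digraph $G=(V,E)$ with a single source, a partition of $V$ into controllable and uncontrollable nodes, a distribution on the outgoing edges of each uncontrollable non-leaf node, and a requirement $F_v\ge 0$ for each node. All data are rational. Fluid enters the source at unit rate and leaves at the leaves, and it is never stored. An uncontrollable node splits its inflow according to its distribution. A *control* specifies how the controllable nodes split theirs over time.

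A node is *activated* once all its successors are completed. It is *completed* once it has been traversed by $F_v$ units of fluid after its activation. As in the mode graph of [1], a node with zero requirement is completed upon activation, and so it transmits precedence. We seek a control that completes all nodes with the least total amount of fluid, denoted by $\mathrm{OPT}$.

The nodes with $F_v>0$ will be called *targets*. They form a set $J$ of size $n$, and $F$ is viewed as a vector in $\mathbb{R}^J$. We assume that every target can be reached by a positive flow, since otherwise the instance is infeasible. For distinct targets, write $u\prec v$ if $G$ has a directed path from $v$ to $u$. We call $(J,\prec)$ the *precedence order*. A target is *active* if it is activated but not completed. The active targets always form an antichain, i.e., a set of pairwise incomparable elements. When the nodes with zero requirement are omitted, the modes of [1] correspond to the downward closed subsets of $J$.

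An order is *$Q$-free* if none of its induced suborders is isomorphic to $Q$. Let $\mathrm{FC}(Q)$ be the flow control problem restricted to $Q$-free precedence orders. Let $Q_{a,b}$ consist of $a$ two-element chains and $b$ isolated elements, with no further relations. Then the $Q_{2,0}$-free orders are the interval orders, and the $Q_{0,w+1}$-free orders are those of width at most $w$.

A PTAS computes a $(1+\varepsilon)$-approximate solution in polynomial time for each fixed $\varepsilon>0$. An FPTAS does so in time that is also polynomial in $1/\varepsilon$.

**Theorem 1** *Let $Q$ be a fixed nonempty finite partial order.*

1. *If $Q=Q_{a,b}$ with $a+b\le 2$, or $Q=Q_{0,3}$, then $\mathrm{FC}(Q)$ is solvable in polynomial time.*
2. *If $Q=Q_{0,b}$ with $b\ge4$, or $Q=Q_{1,b}$ with $b\ge 2$, then $\mathrm{FC}(Q)$ is strongly NP-hard and has an FPTAS.*
3. *If $Q=Q_{2,b}$ with $b\ge1$, then $\mathrm{FC}(Q)$ has a PTAS, but no FPTAS unless P = NP.*
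4. *For every other $Q$, it is NP-hard to approximate $\mathrm{FC}(Q)$ within a factor $1+c$, where $c>0$ is an absolute constant.*

The algorithms are given in Section 3 and the hardness results in Section 4.

**Reformulation in terms of plans** A *static flow* of value $\lambda$ assigns nonnegative amounts to the edges so that $\lambda$ units enter the source, fluid is conserved, and the uncontrollable distributions are observed. For $y\in\mathbb{R}^J_+$, let $N(y)$ be the least value of a static flow that passes at least $y_v$ units through every target $v$. This function has two properties:

- **(N1)** $N$ is finite, nondecreasing, positively homogeneous and subadditive.
- **(N2)** The set $\{(y,\lambda): N(y)\le\lambda\}$ is the projection of an explicitly given rational polyhedron of polynomial size.

A *plan* is a finite sequence of vectors $y^1,\dots,y^m\in\mathbb{R}_+^J$, called *steps*, whose sum is $F$ and which satisfies

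$$u\prec v,\quad y^i_u>0,\quad y^j_v>0\quad\Longrightarrow\quad i<j. \tag{1}$$

Its *cost* is $\sum_i N(y^i)$. Step $i$ *serves* $v$ if $y^i_v>0$.

**Proposition 1** *Every control that completes all nodes yields a plan whose cost is at most the fluid used. Every plan yields such a control that uses at most the cost of the plan, and for a rational plan this control is computable in polynomial time.*

*Proof:* The first part is the averaging argument of [1, Proposition 1]. Cut the time axis at the completion times of the targets. On each resulting interval the set of active targets is constant, and the integral of the flow is a static flow whose value is the length of the interval. The amounts accumulated in these intervals form the required plan.

Conversely, apply optimal static flows for $y^1,y^2,\dots$ in turn, at unit rate. We claim that after step $i$ every target $v$ has accumulated at least $\sum_{j\le i}y^j_v$. If step $i$ serves $v$, then Equation 1 and induction show that all $u\prec v$ are completed before this step. Hence the fluid traversing $v$ during the step counts until $v$ is completed, which proves the claim. □

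From now until the end of Section 3 we use only (N1) and (N2). In particular, the arguments remain valid if $\prec$ is replaced by another order on $J$.

**Maximal antichains** For $W\subseteq J$, let $D(W)$ be the set of targets that strictly precede some element of $W$. For inclusion-maximal antichains $A$ and $B$, write $A\sqsubseteq B$ if $B\cap D(A)=\emptyset$.

**Proposition 2**

1. *A maximal antichain $A$ is the set of minimal elements of $J\setminus D(A)$, and $A\sqsubseteq B$ if and only if $D(A)\subseteq D(B)$. Hence $\sqsubseteq$ is a partial order whose chains have at most $n$ members.*
2. *If $A\sqsubseteq B$, then $A\subseteq B\cup D(B)$. If $A\sqsubseteq B\sqsubseteq C$, then $A\cap C\subseteq B$.*
3. *If $A_1\sqsubset\dots\sqsubset A_m$, then any nonnegative vectors $y^i$ supported on $A_i$ with sum $F$ form a plan. Some optimal plan has this form.*

*Proof:* (1) The elements of $A$ are minimal in $J\setminus D(A)$. By the maximality of $A$, every other element of this set lies above one of them. Now let $A\sqsubseteq B$. An element of $D(A)\setminus D(B)$ would equal or lie above some $b\in B$, which gives the contradiction $b\in D(A)$. The converse follows from $B\cap D(B)=\emptyset$.

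(2) All predecessors of an element $a\in A$ lie in $D(A)\subseteq D(B)$. So if $a\notin D(B)$, then $a\in B$ by part 1. If $a$ also belongs to $C$, then $a\notin D(C)\supseteq D(B)$, and hence $a\in B$.

(3) The first claim follows from the definition of $\sqsubseteq$. For the second, take any plan. Let $W_i$ be the set of targets served by its first $i$ steps, and let $A_i$ be the set of minimal elements of $J\setminus D(W_i)$. The maximal elements of $W_i$ belong to $A_i$. Therefore $D(A_i)=D(W_i)$, and $A_i$ is a maximal antichain.

By Equation 1, step $i$ serves no element of $D(W_i)$, so it is supported on $A_i$. Also $A_i\sqsubseteq A_{i+1}$. Merging consecutive steps with the same antichain does not increase the cost, by (N1). Finally, there are finitely many chains, and each defines a linear program by (N2), so the minimum is attained. □

For a chain $\mathcal C$ of maximal antichains and a vector $z\ge0$, define

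$$c(\mathcal C,z)=\min\Big\{\sum_{A\in\mathcal C}N(y^A)\ :\ y^A\ge 0,\ \operatorname{supp}y^A\subseteq A,\ \sum_{A\in\mathcal C}y^A=z\Big\}, \tag{2}$$

with value $\infty$ if there is no feasible solution. This is a linear program of polynomial size, and its value is nondecreasing in $z$. By Propositions 1 and 2, $\mathrm{OPT}=\min_{\mathcal C}c(\mathcal C,F)$. By subadditivity, $N(F)\le\mathrm{OPT}$.

**Example** Let the only relations be $a\prec b$ and $c\prec d$. A maximal chain passes from $\{a,c\}$ to $\{b,d\}$ through either $\{a,d\}$ or $\{b,c\}$. A control may therefore serve $a$ together with $d$, or $b$ together with $c$, but it cannot do both. If $k$ isolated targets are added, they can all remain partially served while this choice is made. So $Q_{2,k}$ describes a discrete choice that interacts with $k$ continuous quantities. The next proposition makes this interpretation precise.

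**Proposition 3** *Let $k\ge 0$ be fixed, and let $A,B$ be maximal antichains with $|A\cap B|\ge k$.*

1. *If $A\ne B$, the order contains $Q_{1,k}$.*
2. *If $A$ and $B$ are incomparable under $\sqsubseteq$, the order contains $Q_{2,k}$.*

*Furthermore, a $Q_{2,k}$-free order has at most $(n+1)^{k+1}$ maximal antichains, and they can be listed in polynomial time.*

*Proof:* (1) An element $a\in A\setminus B$ is comparable with some $b\in B\setminus A$. Both are incomparable with all elements of $A\cap B$.

(2) There are $a,a'\in A\setminus B$ and $b,b'\in B\setminus A$ with $b\prec a$ and $a'\prec b'$. An equality or a comparability between $\{b,a\}$ and $\{a',b'\}$ would, by transitivity, relate two elements of $A$ or two elements of $B$. These four elements and any $k$ elements of $A\cap B$ thus induce $Q_{2,k}$.

The last claim is an instance of a known bound for graphs without large induced matchings (cf. [14]), and it has a short direct proof. Choose an inclusion-minimal $W=\{a_1,\dots,a_r\}\subseteq A$ with $D(W)=D(A)$. Each $a_i$ has a predecessor $b_i$ that precedes no other $a_j$. For $i\neq j$, the relation $b_i\preceq b_j$ would give $b_i\prec a_j$, and $a_j\preceq b_i$ would give $a_j\prec a_i$. Hence these elements induce $Q_{r,0}$. Since $Q_{k+2,0}$ contains $Q_{2,k}$, we have $r\le k+1$. By Proposition 2, $W$ determines $A$, so it suffices to try all sets of at most $k+1$ targets. □

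## 3 Exact and approximate algorithms for the considered problem

**Interval orders** If the order is $Q_{2,0}$-free, Proposition 3 with $k=0$ shows that all its maximal antichains form one chain $\mathcal C$. Hence $\mathrm{OPT}=c(\mathcal C,F)$, and a single linear program gives an optimal plan.

**Orders of width two** An order of width two can have exponentially many maximal chains under $\sqsubseteq$. We shall represent the choice among them by a set, and show that the optimal cost is submodular in that set.

We use the following result [15, Chapter 49]. Let $\mathcal S$ be a family of subsets of a finite set that is closed under union and intersection. Suppose that we know its smallest and largest members and, for each element of the largest member, the smallest member containing that element. Then a rational submodular function on $\mathcal S$, given by an evaluation oracle, can be minimized in oracle-polynomial time.

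**Theorem 2** *If the precedence order has width at most two, an optimal plan can be computed in polynomial time.*

*Proof:* By Dilworth's theorem, $J$ is the union of two disjoint chains $u_1\prec\dots\prec u_p$ and $w_1\prec\dots\prec w_q$. They can be found by 2-coloring the incomparability graph. A single chain is an interval order, so we may assume $p,q\ge1$.

Encode a linear extension of $\prec$ by the set $S$ of pairs $(i,j)$ for which $u_i$ comes before $w_j$. The resulting family $\mathcal S$ consists of the sets $S\subseteq\{1,\dots,p\}\times\{1,\dots,q\}$ with two properties:

- If $(i,j)\in S$, $i'\le i$ and $j'\ge j$, then $(i',j')\in S$.
- $S$ contains $(i,j)$ when $u_i\prec w_j$, and omits it when $w_j\prec u_i$.

So $\mathcal S$ is closed under union and intersection, and the members required by the quoted result can be read off these two conditions.

For $S\in\mathcal S$, let $\prec_S$ be the transitive closure of $\prec$ and the additional relations

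$$u_i\prec_S w_{j+1}\ \text{ for }(i,j)\in S,\ j<q;\qquad w_j\prec_S u_{i+1}\ \text{ for }(i,j)\notin S,\ i<p. \tag{3}$$

All these relations agree with the linear extension encoded by $S$, so $\prec_S$ is a partial order. Let $\varphi(S)$ be the least cost of a plan for $\prec_S$. Since every target is served by some step, Equation 1 needs to be checked only for the generating relations.

*The function $\varphi$ is computable in polynomial time.* Two mutually incomparable two-element chains of $\prec_S$ would have the form $u_i\prec u_{i'}$ and $w_j\prec w_{j'}$. But Equation 3 gives $u_i\prec_S w_{j'}$ if $(i,j)\in S$, and $w_j\prec_S u_{i'}$ otherwise. Hence $\prec_S$ is an interval order, and $\varphi(S)$ is the value of one linear program.

*The minimum of $\varphi$ is $\mathrm{OPT}$.* Every plan for $\prec_S$ is a plan for $\prec$. Conversely, take a plan for $\prec$ and sort the targets by the last step that serves them, breaking ties arbitrarily. This gives a linear extension, encoded by some $S$. If $(i,j)\in S$ and $j<q$, the last step serving $u_i$ is no later than the last step serving $w_j$. It is therefore earlier than every step serving $w_{j+1}$. The case $(i,j)\notin S$ is symmetric, so the plan respects $\prec_S$.

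*The function $\varphi$ is submodular.* Put $\alpha_i=\sum_{l\le i}F_{u_l}$, $\beta_j=\sum_{l\le j}F_{w_l}$ and $L=\alpha_p+\beta_q$. A *curve* is a continuous piecewise linear function $\sigma$ on $[0,L]$ with slopes in $[0,1]$, $\sigma(0)=0$ and $\sigma(L)=\alpha_p$. It prescribes that, when $\tau$ units have been accumulated in total, the first chain holds $\sigma(\tau)$ units and the second holds $\tau-\sigma(\tau)$, each chain being filled in order.

A subdivision of $[0,L]$ is *fine* for $\sigma$ if, on each subinterval, $\sigma$ is affine and the point $(\sigma(\tau),\tau-\sigma(\tau))$ stays in one rectangle $[\alpha_{i-1},\alpha_i]\times[\beta_{j-1},\beta_j]$. The amounts accumulated on the subintervals then form a sequence of steps with sum $F$ that respects both chains. By homogeneity, its cost does not depend on the fine subdivision, and we call it the cost of $\sigma$. After its zero steps are deleted, every plan arises from a curve in this way.

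We next translate the relations between the two chains. Let $\tau_1$ be the first point with $\sigma(\tau_1)=\alpha_i$, and let $\tau_2$ be the last point with $\tau_2-\sigma(\tau_2)=\beta_{j-1}$. The last step serving $u_i$ ends at $\tau_1$, and the first step serving $w_j$ begins at $\tau_2$. If $\tau_1\le\tau_2$, then $\tau_1\le\alpha_i+\beta_{j-1}$, and so $\sigma(\alpha_i+\beta_{j-1})\ge\alpha_i$. Conversely, this last inequality gives $\tau_1\le\alpha_i+\beta_{j-1}\le\tau_2$. Together with the symmetric argument, this proves

$$\begin{aligned}
u_i\text{ is served entirely before }w_j&\iff\sigma(\alpha_i+\beta_{j-1})\ge\alpha_i,\\
w_j\text{ is served entirely before }u_i&\iff\sigma(\alpha_{i-1}+\beta_j)\le\alpha_{i-1}.
\end{aligned}\tag{4}$$

Thus $\varphi(S)$ is the least cost of a curve that satisfies the bounds imposed by $\prec$ through Equation 4, which do not depend on $S$, together with

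$$\sigma(\alpha_i+\beta_j)\ge\alpha_i\ \text{ for }(i,j)\in S;\qquad \sigma(\alpha_i+\beta_j)\le\alpha_i\ \text{ for }(i,j)\notin S. \tag{5}$$

The first inequality holds automatically when $j=q$, and the second when $i=p$.

Let $\sigma$ and $\sigma'$ be optimal curves for $S$ and $S'$. Their pointwise maximum and minimum are curves, and they inherit every bound satisfied by both $\sigma$ and $\sigma'$. The maximum satisfies Equation 5 for $S\cup S'$, and the minimum satisfies it for $S\cap S'$.

Choose a subdivision that is fine for $\sigma$ and $\sigma'$ and on whose subintervals $\sigma-\sigma'$ does not change sign. On each subinterval, the steps of the maximum and the minimum are the steps of $\sigma$ and $\sigma'$, in some order. Summing their costs gives

$$\varphi(S\cup S')+\varphi(S\cap S')\le\varphi(S)+\varphi(S'). \tag{6}$$

A minimizer of $\varphi$ can therefore be found in polynomial time, and its linear program yields an optimal plan. □

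**Approximation schemes** When the width is unbounded, arbitrarily many targets can be partially served at once, so we cannot afford to record all their accumulations. By Proposition 3, however, a $Q_{2,k}$-free order offers no discrete choice between two antichains that share $k$ targets. We treat such stretches by linear programming, and we record the accumulations only of the few targets that persist across a whole stretch.

**Theorem 3** *For every fixed $k\ge1$, the problem of finding a least-cost plan has (i) an FPTAS on $Q_{1,k}$-free orders and (ii) a PTAS on $Q_{2,k}$-free orders.*

*Proof:* In both cases the order is $Q_{2,k}$-free, so we can list its $M\le(n+1)^{k+1}$ maximal antichains. Given $\varepsilon\in(0,1]$, let $K=\lceil 2n/\varepsilon\rceil$. Let $R=1$ in case (i) and $R=\lceil2/\varepsilon\rceil$ in case (ii).

*The algorithm.* A *corridor* is a set $[A,B]=\{C:A\sqsubseteq C\sqsubseteq B\}$, where either $A=B$, or $A\sqsubset B$ and $|A\cap B|\ge k$. All its members contain $A\cap B$ by Proposition 2, so a corridor is a chain by Proposition 3. A *route* is a union of at most $R+1$ corridors $[A^1,B^1],[A^2,B^2],\dots$ with $B^i\sqsubseteq A^{i+1}$. Every route is a chain, and there are at most $(R+1)M^{2R+2}$ routes.

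A *state* is either $F$, or a vector $z$ for which some maximal antichain $B$ satisfies the following conditions:

- $z$ agrees with $F$ on $D(B)$ and vanishes outside $B\cup D(B)$.
- $z$ has at most $k$ nonzero coordinates in $B$, each of the form $jF_v/K$ with $j\in\{1,\dots,K\}$.

There are at most $1+M(nK+1)^k$ states, and $0$ is one of them. For distinct states $z\le z'$, introduce an arc from $z$ to $z'$ whose length is the minimum of $c(\mathcal C,z'-z)$ over all routes $\mathcal C$. Compute a shortest path from $0$ to $F$. Output the concatenation of the solutions of Equation 2 along this path, each listed in the order of its route.

In every state, $z_v>0$ and $u\prec v$ imply $z_u=F_u$. So if $v$ is served on some arc, then $u$ is served on no later arc. Within an arc, Equation 1 holds because a route is a chain. The output is therefore a plan, and its cost is the length of the path. The running time is polynomial in the input size, $K^k$ and $(R+1)M^{2R+2}$, as required in both cases.

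*The approximation guarantee.* Take an optimal plan $y^1,\dots,y^m$ supported on a chain $A_1\sqsubset\dots\sqsubset A_m$, and put $Y(i)=y^1+\dots+y^i$. Divide the indices into consecutive *segments* $\{g_t,\dots,h_t\}$, $t=1,\dots,s$, as follows. Let $g_1=1$. Let $h_t$ be the largest index $h\ge g_t$ such that $h=g_t$ or $|A_{g_t}\cap A_h|\ge k$. If $h_t<m$, continue with $g_{t+1}=h_t+1$. Then $s\le n$, the antichains of segment $t$ lie in the corridor $[A_{g_t},A_{h_t}]$, and

$$|A_{g_t}\cap A_{g_{t+1}}|<k\qquad(1\le t<s). \tag{7}$$

Set $z^0=0$, $z^s=F$ and $g_0=h_0=0$. For $1\le t<s$, let $z^t$ agree with $F$ on $D(A_{g_{t+1}})$ and with $Y(g_t)$ elsewhere. An element of $D(A_{g_{t+1}})$ is served by no step after $h_t$. Hence

$$Y(g_t)\le z^t\le Y(h_t)\qquad(0\le t\le s), \tag{8}$$

and so the sequence $z^t$ is nondecreasing.

Let $1\le t<s$, and suppose that $v\notin D(A_{g_{t+1}})$ and $z_v^t>0$. Then $v\in A_i$ for some $i\le g_t$. Part 2 of Proposition 2 gives first $v\in A_{g_{t+1}}$ and then $v\in A_{g_t}$. By Equation 7, there are fewer than $k$ such targets.

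Consequently, rounding each $z^t_v$ down to a multiple of $F_v/K$ produces a nondecreasing sequence of states $\hat z^t$. The error $e^t=z^t-\hat z^t$ vanishes for $t=0$ and $t=s$, and it is otherwise supported on $A_{g_{t+1}}$. It satisfies $N(e^t)\le N(F)/K\le\mathrm{OPT}/K$.

Let $0\le t<t'\le\min\{t+R,s\}$. Equation 8 gives

$$0\le\hat z^{t'}-\hat z^t\le e^t+\sum_{i=g_t+1}^{h_{t'}}y^i .$$

The corridors of the segments $\max\{t,1\},\dots,t'$ form a route. Each vector on the right-hand side is supported on an antichain of this route. So either $\hat z^t=\hat z^{t'}$, or the arc between these states has length at most

$$\frac{\mathrm{OPT}}{K}+c_t+\sum_{i=h_t+1}^{h_{t'}}N(y^i),\qquad\text{where } c_t=\sum_{i=g_t+1}^{h_t}N(y^i). \tag{9}$$

For a residue $\theta$ modulo $R$, consider the path through $\hat z^0$, the states $\hat z^t$ with $0<t<s$ and $t\equiv\theta$, and $\hat z^s$. By Equation 9, its length is at most

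$$\mathrm{OPT}+\frac{n}{K}\,\mathrm{OPT}+\sum_{t\equiv\theta}c_t .$$

In case (i), Proposition 3 gives $h_t=g_t$ for every $t$, so all $c_t$ vanish. In case (ii), $\sum_tc_t\le\mathrm{OPT}$, so the last term is at most $\mathrm{OPT}/R$ for some $\theta$. In both cases, a shortest path has length at most $(1+\varepsilon)\mathrm{OPT}$. □

**Application to unrelated machines** Suppose that task $v$ has workload $F_v$ and that machine $i$ processes it at speed $s_{iv}\ge0$, with at least one positive speed for each task. Preemption and migration are allowed. At any time, a task uses at most one machine and a machine serves at most one task. Define

$$N(y)=\min\Big\{\lambda:\ t\ge0,\ \ \sum_i s_{iv}t_{iv}=y_v\ \text{ and }\ \sum_i t_{iv}\le\lambda\ \ \forall v,\ \ \sum_v t_{iv}\le\lambda\ \ \forall i\Big\}.$$

Lawler and Labetoulle [16] showed that this is the least makespan for independent tasks with workloads $y$, and that a corresponding schedule can be built in polynomial time. This function satisfies (N1) and (N2). Cutting a schedule at its completion times gives a plan of no greater cost, and concatenating the schedules for the steps of a plan gives a schedule. We obtain the following corollary.

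**Corollary 1** *Preemptive makespan scheduling with migration on any number of unrelated machines is solvable in polynomial time for precedence orders of width at most two. For every fixed $k\geq 1$, it has an FPTAS on $Q_{1,k}$-free orders and a PTAS on $Q_{2,k}$-free orders.*

## 4 Complexity considerations

This section shows that, unless P = NP, the types of algorithm obtained above are the best possible for each forbidden suborder. All three reductions use one network construction.

**A common construction** Fix an order $(J,\prec)$ and a positive vector $F$. We identify a target with its unit vector and write $|y|=\sum_v y_v$. A *blend* is a nonzero rational vector $r\ge0$ whose support is an antichain.

Given a finite set of blends whose supports cover $J$, build a network as follows:

- The source is controllable and has an edge to an uncontrollable node $x_r$ for each blend $r$.
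- Node $x_r$ sends the fraction $r_v/|r|$ of its inflow to each $v\in\operatorname{supp}r$.
- Each $v\in J$ has a single outgoing edge, which leads to an uncontrollable node $v'$.
- Node $v'$ sends half of its inflow to a common sink and divides the rest equally among the elements $u\prec v$. If there are none, it sends everything to the sink.

The nodes in $J$ have requirements $F$, and all other requirements are zero. The precedence order of this network is exactly $\prec$. Let $\rho$ be the smallest positive fraction $r_v/|r|$.

A *blend sequence* is a finite sequence of nonnegative multiples of blends that satisfies Equation 1 and has a sum $z\le F$. Its *deficit* is $|F|-|z|$. Two blends *conflict* if the support of each contains a predecessor of an element in the support of the other. By Equation 1, a blend sequence cannot use two conflicting blends with positive coefficients.

**Proposition 4** *In the above network, $\mathrm{OPT}\ge|F|$, with equality if some blend sequence has deficit zero. Moreover, some blend sequence has deficit at most $2(\mathrm{OPT}-|F|)/\rho$.*

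*Proof:* No directed path contains two targets that are active at the same time. Thus every unit of fluid is counted at most once. Under an optimal control, $\omega=\mathrm{OPT}-|F|\ge0$ is the amount of fluid that meets no active target. Since $N(r)\le|r|$, a blend sequence of deficit zero is a plan of cost at most $|F|$.

Now cut an optimal control at the completion times of the targets, and let $t_{i,r}$ be the amount sent to $x_r$ in interval $i$. Call the pair $(i,r)$ *bad* if some $v\in\operatorname{supp}r$ is not active in that interval. In this case at least $\rho t_{i,r}/2$ units travel from $x_r$ through $v$ and $v'$ directly to the sink, meeting no active target. So the bad pairs carry at most $2\omega/\rho$ units in total.

List the vectors $t_{i,r}\,r/|r|$ of the other pairs by increasing $i$. They consist entirely of fluid delivered to active targets, so they form a blend sequence. Their total is at least $|F|+\omega-2\omega/\rho$. □

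**Excluding exact algorithms** The first reduction passes one number through a series of small layers and multiplies it by a chosen factor along the way. The encoding of sets by products of primes is the standard one for Subset Product [17].

**Theorem 4** *Deciding whether $\mathrm{OPT}=|F|$ is strongly NP-hard, even if all targets have unit requirements and the precedence order is both $Q_{0,4}$-free and $Q_{1,2}$-free and has $O(n)$ downward closed subsets.*

*Proof:* We reduce from Exact Cover by 3-Sets [17]. Associate the first primes $\pi_e$ with the elements $e$ of the ground set. Form a list of $T$ pairs of numbers: first the pair $(1,\ 1/\prod_{e\in C}\pi_e)$ for each given triple $C$, and then the pair $(\pi_e,\pi_e)$ for each element $e$. By unique factorization, an exact cover exists if and only if one number can be selected from each pair so that their product is 1. For such a selection, all partial products lie in $(0,1]$.

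Create the layers $\{u_l,v_l,w_l\}$, $l=1,\dots,2T$, with unit requirements. Each target precedes all targets of higher layers, except that $u_l$ is incomparable with $u_{l+1}$ and $v_l$ is incomparable with $v_{l+1}$. This relation is transitive, because the exceptions involve only consecutive layers.

The only antichains of size three are the layers, and these are disjoint. Both $Q_{0,4}$ and $Q_{1,2}$ contain two distinct intersecting antichains of size three, so neither occurs. A downward closed set whose highest layer is $l$ contains all layers up to $l-2$. Hence there are $O(n)$ such sets.

For $1\le l<2T$, let $(\lambda_l,\mu_l)$ be the $j$-th pair of the list if $l=2j-1$, and let it be $(1,1)$ if $l$ is even. The blends are

$$\text{layer } l:\ \ u_l+w_l,\ \ v_l+w_l;\qquad\quad \text{link } l:\ \ u_l+\lambda_lu_{l+1},\ \ v_l+\mu_lv_{l+1}.$$

All numerators and denominators in the resulting network are polynomially bounded. The two blends of a link conflict, since $u_l\prec v_{l+1}$ and $v_l\prec u_{l+1}$.

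Suppose that a blend sequence has deficit zero. Let $\kappa_l\in\{\lambda_l,\mu_l\}$ be the factor of the blend used in link $l$, chosen arbitrarily if neither is used. Let $a_l$ and $b_l$ be the amounts that layer $l$ receives from links $l-1$ and $l$, respectively. Since $w_l$ receives one unit, the layer blends deliver exactly one unit to $\{u_l,v_l\}$. Therefore

$$a_1=b_{2T}=0,\qquad a_l+b_l=1,\qquad a_{l+1}=\kappa_lb_l . \tag{10}$$

It follows that $b_1=1$, $a_{2j}=\kappa_{2j-1}b_{2j-1}$ and, for $j<T$, $b_{2j+1}=1-b_{2j}=a_{2j}$. Thus $\prod_{j=1}^T\kappa_{2j-1}=a_{2T}=1$, and an exact cover exists.

Conversely, given a selection with product 1, the same recursion solves Equation 10 with all values in $[0,1]$. Use the selected blend of link $l$ with coefficient $b_l$, taking either blend when $l$ is even. The links then deliver a total of one unit to $\{u_l,v_l\}$. The remaining requirements of these two targets are nonnegative and sum to one. Supplying them through the layer blends also gives $w_l$ exactly one unit. Listed in the order layer 1, link 1, layer 2, and so on, these vectors satisfy Equation 1 and have deficit zero. Proposition 4 completes the proof. □

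Theorem 4 is consistent with the FPTAS of Theorem 3, because $\mathrm{OPT}$ is rational and can exceed $|F|$ by an exponentially small amount.

**Excluding fully polynomial approximation schemes** With layers of unbounded size, we can carry one quantity for each clause of a formula. This produces an inverse polynomial gap.

**Theorem 5** *Unless P = NP, $\mathrm{FC}(Q_{2,1})$ has no FPTAS.*

*Proof:* Take a CNF formula with variables $1,\dots,t$ and $m$ clauses, and denote the truth values by $+$ and $-$. Create blocks $X_i^\sigma$ for $i=1,\dots,t+1$ and $\sigma\in\{+,-\}$. Every element of $X_i^\sigma$ precedes every element of $X_j^\sigma$ when $i<j$, and there are no other relations.

A two-element chain lies on one side $\sigma$, and every further element of that side is comparable with one of its members. Two mutually incomparable chains must therefore occupy both sides, and no element is incomparable with both of them. So the order is $Q_{2,1}$-free.

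Each block $X_i^\sigma$ contains a *spare* target $s_i^\sigma$ with requirement $m$. For $i\le t$ and each clause $C$, it also contains an *input* $p^\sigma_{i,C}$ and an *output* $q^\sigma_{i,C}$ with unit requirements, except that $p^-_{1,C}$ is omitted. Each clause thus has $2t$ outputs and $2t-1$ inputs, and $|F|=(6t+1)m$. There are two kinds of blends:

- *Level $i$:* the vectors $s_i^\sigma$, and all vectors $p^\sigma_{i,C}+q^{\sigma'}_{i,C}$ whose two targets exist.
- *Type $(i,\sigma)$:* the vectors $q^\sigma_{i,C}+p^{-\sigma}_{i+1,C}$ if $i<t$, and the vectors $q^\sigma_{i,C}+s^{-\sigma}_{i+1}$ for the clauses $C$ satisfied by giving variable $i$ the value $\sigma$.

Blends of types $(i,+)$ and $(i,-)$ conflict. Hence, for any blend sequence, there is an assignment $(\sigma_i)$ such that no blend of type $(i,-\sigma_i)$ is used. If the formula is unsatisfiable, this assignment falsifies some clause $C$. Every used blend then delivers equal amounts to the inputs and the outputs of $C$. These outputs receive at most $2t-1$ units, so the deficit is at least 1. Since $\rho=1/2$, Proposition 4 gives $\mathrm{OPT}\ge|F|+1/4$.

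Now let $(\sigma_i)$ be a satisfying assignment, and choose for each clause $C$ a variable $i(C)$ that satisfies it. With coefficient 1, use the blend $q^{\sigma_i}_{i,C}+p^{-\sigma_i}_{i+1,C}$ for each $i<i(C)$, and the blend $q^{\sigma_i}_{i,C}+s^{-\sigma_i}_{i+1}$ for $i=i(C)$.

This leaves one input and one output of $C$ unserved at each level $i\le i(C)$, and two of each at the levels $i(C)<i\le t$. Pair them through the level blends. Each spare target has received at most $m$ units, so its own blend can supply the remainder. List the vectors in the order level 1, type $(1,\sigma_1)$, level 2, and so on. All blends of type $(i,\sigma_i)$ are supported on the antichain $X_i^{\sigma_i}\cup X_{i+1}^{-\sigma_i}$, so Equation 1 holds. Thus $\mathrm{OPT}=|F|$.

An FPTAS run with $\varepsilon=1/(5|F|)$ would distinguish the two cases in polynomial time. □

**Excluding polynomial approximation schemes** We use the following result of Feige [18]. Consider formulas in which every clause has three distinct variables and every variable occurs in five clauses. For some $\gamma>0$, it is NP-hard to distinguish the satisfiable formulas from those in which every assignment falsifies at least a fraction $\gamma$ of the clauses.

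**Theorem 6** *It is NP-hard to distinguish $\mathrm{OPT}=|F|$ from $\mathrm{OPT}\ge(1+\gamma/78)|F|$, both (i) on precedence orders of the form $Q_{a,b}$ and (ii) on $Q_{3,0}$-free precedence orders.*

*Proof:* Let the formula have $t$ variables and $m=5t/3$ clauses. For variable $i$, create targets $a_i\prec b_i$ and $c_i\prec d_i$, each with requirement 5. For clause $C$, create an isolated target $z_C$ with requirement 1. Then $|F|=13m$.

For part (i), add no further relations. For part (ii), let the four targets of variable $i$ precede those of variable $j$ whenever $i<j$. In the second order, a copy of $Q_{3,0}$ could contain no clause target. Its incomparabilities would then force all six of its elements to belong to one variable, which is impossible.

The blends are the unit vectors $a_i,b_i,c_i,d_i$, together with

$$a_i+d_i+z_C\ \text{ if } i \text{ occurs positively in } C,\qquad b_i+c_i+z_C\ \text{ if } i \text{ occurs negatively in } C.$$

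Suppose that the formula is satisfiable. Assign each clause to a variable that satisfies it, and process the variables in increasing order. For a true variable $i$, first fill $c_i$. Next use, with coefficient 1, the blends of the at most five clauses assigned to $i$. Then fill what remains of $a_i$ and $d_i$, and finally fill $b_i$. A false variable is treated symmetrically. This sequence has deficit zero in both orders.

The positive and negative blends of a variable conflict. Given any blend sequence, make a variable true exactly when one of its positive blends is used. A clause falsified by this assignment receives no fluid. So if every assignment falsifies at least $\gamma m$ clauses, every deficit is at least $\gamma m$. Since $\rho=1/3$, Proposition 4 gives $\mathrm{OPT}-|F|\ge\gamma m/6=\gamma|F|/78$. □

**Completing the classification** It remains to combine the above results.

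*Proof of Theorem 1:* If $Q'$ is an induced suborder of $Q$, then every $Q'$-free order is $Q$-free.

In case 1, $Q$ is contained in $Q_{2,0}$ or equals $Q_{0,3}$. The linear program for interval orders or Theorem 2 applies.

In case 2, $Q$ is contained in $Q_{1,b}$ and contains $Q_{0,4}$ or $Q_{1,2}$. Theorems 3(i) and 4 apply.

In case 3, $Q=Q_{2,b}$ contains $Q_{2,1}$. Theorems 3(ii) and 5 apply.

In case 4, either $Q$ is not of the form $Q_{a,b}$, or $Q=Q_{a,b}$ with $a\ge3$. In the first situation the orders of Theorem 6(i) are $Q$-free, because all their induced suborders have the form $Q_{a,b}$. In the second, $Q$ contains $Q_{3,0}$, and Theorem 6(ii) applies. Any positive $c<\gamma/78$ is suitable.

Finally, Proposition 1 converts the computed plans into controls. □

## 5 Conclusion

For every fixed forbidden suborder, and assuming P ≠ NP, this paper determined whether the flow control problem of [1] admits an exact polynomial algorithm, an FPTAS, a PTAS, or none of these. The number of control modes does not decide the matter: interval orders are easy despite having up to exponentially many modes, while certain orders with linearly many modes are hard. Two questions remain open. One is which of the cases without a PTAS admit a constant-factor approximation. The other is whether the hardness results also hold for the unrelated machines of Corollary 1.
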